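# Maximizing Welfare with a Reusable Resource: A Short Proof of Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

Faw, Papadigenopoulos, Caramanis, and Shakkottai studied a gambler who receives IID offers for a resource that is blocked for $d$ rounds after each use. Their main theorem concerns a policy that learns an acceptance threshold from the offers it sees. For rewards in $[0,1]$, over $n$ rounds this policy earns a $\frac{d+1}{2d+1}$-fraction of a prophet's expected reward, up to a regret of $O(\sqrt{n\log n}+d^3\log n)$. We give a short proof for the same policy and benchmark, using only counting and symmetry. The proof improves the regret to $\frac23(2+\log n)$ for every $d$, and gives a multiplicative guarantee for unbounded rewards. The same counting recovers their prophet inequality for a known distribution. Our bound also shows that their $\sqrt n$ lower bound cannot hold for this notion of regret. It does hold against the best online policy, and we reprove it in that form with a better dependence on $d$.

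**Additional Key Words and Phrases:** Prophet Inequalities; Reusable Resources; Relative Ranks; Regret

## 1 INTRODUCTION

A *prophet inequality* compares a *gambler*, who must accept or reject each random reward on arrival, with a *prophet*, who sees all rewards in advance. When the rewards are independent and only one may be kept, the gambler can secure half of the prophet's expected reward [8], and a single threshold suffices [11].

Faw et al. [3] considered a version in which the resource is rented out repeatedly. Rewards are IID, and a gambler who accepts one can neither collect nor observe the next $d$. When the distribution is known, they showed that accepting rewards in its top $\frac1{d+1}$ fraction asymptotically achieves the optimal ratio $\rho=\frac{d+1}{2d+1}$. Their main theorem [3, Theorem 4.1] treats an unknown distribution on $[0,1]$. It states that the policy using the empirical quantile falls short of $\rho$ times the prophet's expected reward by $O(\sqrt{n\log n}+d^3\log n)$.

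In this paper we prove a stronger statement without asking whether the empirical quantile is close to the true one.

### 1.1 Main challenges and our contributions

**Regret upper bound for the learning problem.** The difficulty is a feedback loop: the estimated threshold determines when the resource is free, and this determines which samples enter the estimate. The proof in [3] first analyzes the known-distribution policy, using an infinite-dimensional linear program and the mixing of a Markov chain. It then compares the learner with that policy. This takes compensated coupling, an anytime Dvoretzky–Kiefer–Wolfowitz inequality, the Azuma–Hoeffding inequality, and a charging argument against an auxiliary policy.

We use none of these tools. We compare the learner directly with the prophet, in three steps.

1. For $s\ge2$, the learner accepts its $s$-th observation exactly when it is among the $\lceil s/(d+1)\rceil$ largest so far. A prophet with horizon $s$ can collect no more than that many rewards. By symmetry, the observation therefore earns, in expectation, at least that prophet's reward per round.
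2. Up to a boundary term, no horizon gives the prophet less per round than horizon $n$ does.
3. Each observation uses one round and each acceptance uses $d$ more, so the learner makes about $\rho n$ observations.

The feedback loop causes no trouble, because the timing of the observations depends only on their relative order. The complete proof consists of Lemma 2.1 and Section 4.1, and it invokes no outside theorem.

**The Bayesian problem and the lower bounds.** For completeness, we derive the other theorems of [3] from the same counting. Section 3 proves the prophet inequality with a smaller additive loss. Section 5 treats the optimality of $\rho$ and the regret lower bound, whose benchmark needs a correction. The main proof does not depend on either section.

### 1.2 Related work

**Prophet inequalities with a reusable resource.** The model and both algorithms are from [3], and we know of no other proof of its main theorem. The optimality of $\rho$ is due to Basu et al. [1]. The split of a reward into a threshold and a surplus, used in Section 3, is the classical argument of Samuel-Cahn [11].

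**Secretary problems.** The work closest to ours in method is that of Kesselheim and Tönnis [7] on the temp secretary problem of Fiat et al. [5]. They analyze a very similar rank rule in a model where items are observed even while the resource is busy. Following Kesselheim et al. [6], they treat the current item as a uniformly random one among those seen. They also use the fact that a comparison-based rule separates values from availability. We borrow both ideas; the underlying independence of relative ranks goes back to Rényi [10].

The analysis in [7] compares the best items seen so far with a relaxed optimum for the whole input, and loses a square-root term. We compare them with the actual prophet on a shorter horizon, using a block argument of the kind behind Fekete's subadditivity lemma [4]. This step removes the need for concentration bounds.

**Renewal optimization.** Indexing by offers rather than by time is standard in renewal theory, and Lemma 2.1 is a form of Wald's identity. Neely [9] and Boursier et al. [2] use this viewpoint to learn the best *online* reward rate, with other algorithms and square-root guarantees in general. Neely also proves a square-root lower bound using two task types.

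## 2 PRELIMINARIES

**Model.** The rewards $X_1,X_2,\dots$ are independent copies of a non-negative random variable $X$ with finite mean and c.d.f. $F$. In a round where the resource is free, the gambler sees the reward and may collect it. Collecting blocks the resource for the next $d\ge1$ rounds, whose rewards stay hidden. We write $\mathsf{ALG}$ for the total collected in rounds $1,\dots,n$. Throughout,
$$p=\frac1{d+1},\qquad \rho=\frac1{1+dp}=\frac{d+1}{2d+1},\qquad H_n=\sum_{s=1}^n\frac1s .$$
For every integer $s\ge1$,
$$\lceil ps\rceil=\lfloor p(s-1)\rfloor+1\le p(s+d). \tag{1}$$

**The prophet and the regret.** A set of rounds is *feasible* if any two of its members differ by more than $d$. A feasible subset of $\{1,\dots,n\}$ has at most $\lceil pn\rceil$ members. Let $\mathsf{OPT}_n$ be the largest total reward of such a set, and let $V_n=\mathbb E[\mathsf{OPT}_n]$. As in [3, Eq. (1)], the *$\rho$-regret* is
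$$\mathrm{Regret}_\rho(n)=\rho V_n-\mathbb E[\mathsf{ALG}]. \tag{2}$$

**Technical assumptions.** Sections 3 and 4 are written for continuous $F$. In [3], atoms are removed by infinitesimal noise. Equivalently, one gives each reward an independent uniform label and breaks ties by the labels. A reward equal to the threshold of Algorithm 1 is then accepted with the probability that makes the overall acceptance probability $p$. Our proofs hold unchanged under this convention.

**Counting observations.** Whether a round is free is decided before its reward is drawn. A run of a policy therefore has the same law if we draw independent copies $Y_1,Y_2,\dots$ of $X$ and present $Y_s$ in the $s$-th free round. We let the run continue past round $n$.

Let $A_s\in\{0,1\}$ indicate that $Y_s$ is collected. Observation $s$ occupies $1+dA_s$ rounds, so it takes place in round $1+\sum_{i<s}(1+dA_i)$. Let $I_s$ indicate that this round is at most $n$. The observations with $I_s=1$ occupy all of the first $n$ rounds and at most $d$ more. Hence
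$$\mathsf{ALG}=\sum_{s=1}^n I_sY_sA_s,\qquad n\le\sum_{s=1}^n I_s(1+dA_s)\le n+d. \tag{3}$$
Put $w_s=\mathbb E[I_s]\in[0,1]$, $a_s=\mathbb E[A_s]$, and $r_s=\mathbb E[Y_sA_s]$.

**Lemma 2.1.** *If $(Y_s,A_s)$ is independent of $(A_1,\dots,A_{s-1})$ for every $s$, then*
$$\mathbb E[\mathsf{ALG}]=\sum_{s=1}^n w_sr_s\qquad\text{and}\qquad n\le\sum_{s=1}^n w_s(1+da_s)\le n+d .$$

*Proof.* The indicator $I_s$ is a function of $A_1,\dots,A_{s-1}$. Take expectations in (3). ∎

## 3 ANALYZING THE THRESHOLD POLICY IN THE BAYESIAN SETTING

We first illustrate the counting when $F$ is known.

> **Algorithm 1** (policy $\mathcal A$, from [3]). Set $\tau=F^{-1}(1-p)$. In each free round, collect the reward if it is at least $\tau$.

**Theorem 3.1.** *For all $n,d\ge1$,*
$$\mathbb E[\mathsf{ALG}_{\mathcal A}]\ \ge\ \rho\,\frac{n}{n+d}\,V_n\ \ge\ \rho V_n-\rho d\,\mathbb E[X].$$

This implies [3, Theorem 3.1], where the additive loss is $(\rho(d+1)+ed)\,\mathbb E[X]$.

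### 3.1 Competitive analysis of Algorithm 1

*Proof of Theorem 3.1.* Let $v=\mathbb E[X\,\mathbb 1\{X\ge\tau\}]=p\tau+\mathbb E[(X-\tau)^+]$. The pairs $(Y_s,A_s)$ are independent, with $a_s=p$ and $r_s=v$. Lemma 2.1 gives
$$\rho nv\le\mathbb E[\mathsf{ALG}_{\mathcal A}]\le\rho(n+d)v. \tag{4}$$
The prophet collects at most $\lceil pn\rceil$ rewards, so $\mathsf{OPT}_n\le\lceil pn\rceil\tau+\sum_{t=1}^n(X_t-\tau)^+$. By (1), it follows that $V_n\le(n+d)v$. Together with (4), this proves the first inequality. The second holds because $V_n/(n+d)\le v\le\mathbb E[X]$. ∎

## 4 BOUNDING THE REGRET IN THE LEARNING SETTING

The learning policy knows $d$, but neither $F$ nor $n$.

> **Algorithm 2** (policy $\mathcal L$, from [3]). Reject the first observation. For $s\ge2$, let $\widehat F_{s-1}$ be the empirical c.d.f. of $Y_1,\dots,Y_{s-1}$, and collect $Y_s$ if
> $$Y_s\ge\inf\{x:\widehat F_{s-1}(x)\ge1-p\}.$$

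**Theorem 4.1.** *For all $n,d\ge1$ and every non-negative reward distribution with finite mean,*
$$\mathbb E[\mathsf{ALG}_{\mathcal L}]\ \ge\ \rho\,\frac{n-dH_n}{n+d}\,V_n .$$
*If the rewards lie in $[0,1]$, then Algorithm 2 satisfies*
$$\mathrm{Regret}_\rho(n)\ \le\ \rho\,(1+H_n)\ \le\ \tfrac23\,(2+\log n).$$

In particular, the regret is $O(\sqrt{n\log n}+d^3\log n)$ uniformly over $n\ge2$ and $d\ge1$, which is [3, Theorem 4.1].

### 4.1 Regret analysis of Algorithm 2

**The value of one observation.** Let $T_s$ be the sum of the $\lceil ps\rceil$ largest values among $Y_1,\dots,Y_s$.

**Lemma 4.2.** *Algorithm 2 satisfies the hypothesis of Lemma 2.1. Moreover, $a_1=r_1=0$, and for $s\ge2$,*
$$a_s=\frac{\lceil ps\rceil}{s},\qquad r_s=\frac{\mathbb E[T_s]}{s}\ge\frac{V_s}{s}.$$

*Proof.* We have $A_1=0$, so let $s\ge2$. The threshold is the $\lceil(1-p)(s-1)\rceil$-th smallest of $Y_1,\dots,Y_{s-1}$. Equivalently, it is their $m$-th largest, where $m=\lfloor p(s-1)\rfloor+1=\lceil ps\rceil$. Thus $A_s=1$ exactly when $Y_s$ is among the $m$ largest of $Y_1,\dots,Y_s$.

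By symmetry, all $s$ observations are equally likely to be among these $m$, and all have the same expected contribution to $T_s$. So $a_s=m/s$ and $r_s=\mathbb E[T_s]/s$. A prophet offered $Y_1,\dots,Y_s$ in $s$ consecutive rounds collects at most $m$ of them, so $\mathbb E[T_s]\ge V_s$.

For independence, condition on $Y_s$ and on the unordered set $\{Y_1,\dots,Y_{s-1}\}$. This fixes $(Y_s,A_s)$, while the relative order of $Y_1,\dots,Y_{s-1}$ remains uniformly distributed. By the first paragraph, $A_1,\dots,A_{s-1}$ are functions of that relative order alone. ∎

**Comparing prophets with different horizons.**

**Lemma 4.3.** *For all $n,s\ge1$, we have $\dfrac{V_s}{s}\ge\dfrac{V_n}{n+d}$.*

*Proof.* We show that
$$sV_n\le V_{s(n+d)}\le(n+d)V_s .$$
For the left inequality, cut the $s(n+d)$ rounds into $s$ blocks of length $n+d$, and take an optimal feasible set in the first $n$ rounds of each block. The union of these sets is feasible. For the right inequality, cut the rounds into $n+d$ blocks of length $s$. Any feasible set meets each block in a feasible set. ∎

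**Putting it all together.**

*Proof of Theorem 4.1.* Let $W=\sum_{s=2}^n w_s$. For $s\ge2$, Lemma 4.2 and (1) give $a_s\le p+1/s$, and so $1+da_s\le1/\rho+d/s$. By Lemma 2.1,
$$n\le1+\frac W\rho+\sum_{s=2}^n\frac ds\le\frac W\rho+dH_n,\qquad\text{that is,}\qquad W\ge\rho\,(n-dH_n). \tag{5}$$
By Lemmas 4.2 and 4.3, $r_s\ge V_n/(n+d)$ for every $s\ge2$. Therefore
$$\mathbb E[\mathsf{ALG}_{\mathcal L}]=\sum_{s=2}^n w_sr_s\ \ge\ \frac{WV_n}{n+d}\ \ge\ \rho\,\frac{n-dH_n}{n+d}\,V_n .$$
For rewards in $[0,1]$ we have $V_n\le\lceil pn\rceil\le p(n+d)$, and hence
$$\mathrm{Regret}_\rho(n)\le\rho\,(1+H_n)\,\frac{dV_n}{n+d}\le\rho\,(1+H_n).$$
Finally, $\rho\le\frac23$ and $H_n\le1+\log n$. ∎

### 4.2 Comparison with Algorithm 1

On the way to its theorem, the proof in [3] also bounds the gap between the two algorithms. One variance computation recovers this, in a sharper form.

**Proposition 4.4.** *For rewards in $[0,1]$,*
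$$\mathbb E[\mathsf{ALG}_{\mathcal A}]-\mathbb E[\mathsf{ALG}_{\mathcal L}]\le\sqrt{\frac n{d+1}}+\rho\,(1+H_n).$$

*Proof.* Let $B\sim\mathrm{Bin}(s,p)$ count the observations among $Y_1,\dots,Y_s$ that are at least $\tau$. Their expected sum is $sv$. Discarding at most $(B-ps)^+$ of them leaves at most $\lceil ps\rceil$. Hence
$$\mathbb E[T_s]\ge sv-\mathbb E[(B-ps)^+]=sv-\tfrac12\,\mathbb E|B-ps|\ge sv-\tfrac12\sqrt{ps}.$$
So $r_s\ge v-\frac12\sqrt{p/s}$ for $s\ge2$. Lemma 2.1 and (5) now give $\mathbb E[\mathsf{ALG}_{\mathcal L}]\ge\rho v(n-dH_n)-\sqrt{pn}$. Subtract this from the upper bound in (4), and use $dv\le dp\le1$. ∎

## 5 UNCONDITIONAL HARDNESS AND REGRET LOWER BOUND

In this section, policies may be randomized and may know $n$. Let $G_n$ be the best expected reward of an online policy that knows the distribution. Both theorems below are derived from (3) in Appendix A.

### 5.1 Unconditional hardness

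The ratio in Theorems 3.1 and 4.1 cannot be improved.

**Theorem 5.1** ([1]; see [3, Theorem 5.1]). *For every $d\ge1$ and $\epsilon>0$, there is a distribution on $[0,1]$ such that $G_n<(\rho+\epsilon)V_n$ for all large $n$.*

### 5.2 Regret lower bound

Theorem 5.2 of [3] states a regret lower bound of $\Omega(\sqrt n/d^{3/2})$. It is introduced there as a bound against an optimal gambler. Its proof, however, is written for the $\rho$-regret, and passes between the two benchmarks through [3, Eq. (8)].

These benchmarks can differ by a linear amount: for constant rewards, $G_n=V_n$. Theorem 4.1, with random tie-breaking, shows that no $\sqrt n$ lower bound holds for the $\rho$-regret (2). Against the optimal gambler the bound is valid, and it can be improved by a factor of $d$.

**Theorem 5.2.** *For all $n,d\ge1$ and every learning policy, there is a distribution on $\{\frac14,1\}$ such that*
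$$G_n-\mathbb E[\mathsf{ALG}]\ \ge\ \frac1{1024}\sqrt{\frac nd}-1 .$$

Since their benchmarks differ, Theorems 4.1 and 5.2 are not a matching pair of bounds.

## CONCLUSION AND FURTHER DIRECTIONS

Indexed by observations, the learning policy of [3] is a rank rule, and each observation after the first earns in expectation at least what a prophet earns per round. Counting the observations then gives logarithmic $\rho$-regret, uniformly in the delay. In our proof, the logarithm arises only from rounding $ps$ up to an integer. We leave open whether another rounding gives $\rho$-regret bounded by an absolute constant. It would also be interesting to extend the argument to several identical resources, where the rounds no longer split into the consecutive intervals behind (3).

## A UNCONDITIONAL HARDNESS AND REGRET LOWER BOUND: OMITTED PROOFS

Following [1, 3], we use two-point distributions for which the gambler is exactly or nearly indifferent to the smaller value. The reward is $1$ ("large") with probability $q\in(0,1)$, and $b\in(0,1)$ ("small") otherwise. Put $g=q/(1+dq)$, and let $K$ be the number of small rewards collected.

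**Lemma A.1.** *Every online policy satisfies $\mathbb E[\mathsf{ALG}]\le(n+d)g+(b-dg)\,\mathbb E[K]$.*

*Proof.* Let $N=\sum_s I_s$, and let $L$ be the number of large rewards collected. Since $Y_s$ is independent of $I_s$, we have $\mathbb E[L]\le q\,\mathbb E[N]$. By (3), $N+dL+dK\le n+d$. Together these give $\mathbb E[L]\le g\,(n+d-d\,\mathbb E[K])$. Now use $\mathsf{ALG}=L+bK$. ∎

*Proof of Theorem 5.1.* Take $b=dg$, so that $G_n\le(n+d)g$ by Lemma A.1. The prophet can collect all of the following:

- every large reward with no other large reward within distance $d$;
- every small reward in a round $t\equiv1\pmod{d+1}$ with no large reward within distance $d$.

Since $q\ge g$, this gives
$$V_n\ge(1-q)^{2d+1}(nq+pnb)\ge(1-q)^{2d+1}\,ng/\rho .$$
Hence $G_n/V_n\le\rho\,(1+d/n)(1-q)^{-(2d+1)}$. Choose $q$ small and then $n$ large. ∎

For the last proof we need one standard estimate. The total variation distance between $n$ independent $\mathrm{Bernoulli}(q')$ draws and $n$ independent $\mathrm{Bernoulli}(q)$ draws is at most
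$$|q-q'|\sqrt{\frac{n}{2q(1-q)}}. \tag{6}$$
This is Pinsker's inequality, combined with the additivity of the Kullback–Leibler divergence and the bound $D_{\mathrm{KL}}\le\chi^2$ [12, Section 2.4].

*Proof of Theorem 5.2.* The claim is trivial for $n<d$, so assume $n\ge d$. Set
$$b=\tfrac14,\qquad\Delta=\tfrac1{64}\sqrt{d/n},\qquad q_\pm=\frac{b\pm\Delta}{d\,(1-b\mp\Delta)} .$$
The corresponding values of $g$ satisfy $dg_\pm=b\pm\Delta$. In environment $q_\pm$, write $R_\pm=G_n-\mathbb E[\mathsf{ALG}]$ and $k_\pm=\mathbb E[K]$ for the given policy.

Under $q_+$, collecting only the large rewards earns at least $ng_+$, by Lemma 2.1. Under $q_-$, collecting every observed reward earns at least
$$pn\,\big(q_-+(1-q_-)b\big)=ng_-+pn(1-q_-)\Delta .$$
Since $q_-\le\frac12$ and $dg_\pm\le1$, Lemma A.1 yields
$$R_+\ge\Delta k_+-1,\qquad R_-\ge\Delta\,(pn/2-k_-)-1 .$$

From $b+\Delta\le\frac13$ we get $\frac1{3d}\le q_+\le\frac12$ and $q_+-q_-\le4\Delta/d$. By (6), the two laws of $(X_1,\dots,X_n)$ are within total variation distance $\Delta\sqrt{48n/d}\le\frac18$. The count $K$ is a function of these rewards and the policy's own randomness, and $0\le K\le p(n+d)\le2pn$. So $k_--k_+\le pn/4$, and
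$$R_++R_-\ \ge\ \frac{\Delta pn}4-2\ \ge\ \frac1{512}\sqrt{\frac nd}-2 .$$
One of the two environments therefore satisfies the claimed bound. ∎
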